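# A Noisy Judge Costs One Dimension: An Optimal Auditing Test for Shifts in Multiple Behaviors

Claude

*Autonomous unpublished manuscript*

## Abstract

Behaviors of language models are often scored by a stochastic judge, and an audit usually concerns several behaviors at once. We determine the cost of detecting a shift in the joint distribution of $d\ge2$ behavior scores when the judge is unbiased and may be called repeatedly on the same generation. The audit must tolerate Wasserstein distance $\epsilon$ and detect distance $\Delta$, where $\Delta/\epsilon$ exceeds a constant (a logarithm if $d=2$). Up to logarithmic factors, this is possible with $n$ generations and $N\ge n$ judge calls if and only if
$$n\ge\Delta^{-2}+\Delta^{-2d/3}+\epsilon\Delta^{-(d+1)}\qquad\text{and}\qquad n^2N\ge\Delta^{-2(d+1)}.$$
The lower bound holds for all adaptive auditors. In particular, an exact audit of $d$ behaviors with a noisy judge costs as much as one of $d+1$ behaviors with a perfect judge, and the noise is free once $\epsilon\ge\Delta^{(d+1)/3}$. We give an anytime-valid test of power one that attains these rates without knowing the size of the shift.

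## 1 Introduction

Fine-tuning and deployment changes can alter a language model (LM) in ways its initial evaluation did not foresee. Richter et al. (2025) cast the detection of such changes as a sequential test between two distributions of behavior scores, with a tolerance $\epsilon$ for harmless variation. Their work raises two further issues. The scoring function may be noisy, as it is when another LM acts as a judge. An auditor may also want to monitor several behaviors together. How many generations, and how many judgments of them, does such an audit need?

The question arises in both of their settings. (1) *Internal audit*: a developer can sample its own models cheaply, and mainly pays for judging. (2) *External audit*: a regulator has limited API access, but can judge each collected generation as often as it likes. The two auditors want different points on the same trade-off.

Richter et al. suggest that unbiased noise does not affect the outcome of the test in the limit. With one verdict per generation, this can fail. Suppose one model always has score $1/2$, while another has score $0$ or $1$ with equal probability. A binary unbiased judge returns a fair coin for both. The obvious repair is to average $\Delta^{-2}$ verdicts per generation, which multiplies the cost of detecting a shift of size $\Delta$ by $\Delta^{-2}$.

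We show that this repair is wasteful by a polynomial factor, and we characterize all feasible budgets. The test rests on one observation: locating a score precisely is expensive, but ruling it out of a small region is usually cheap. The auditor therefore picks a few small regions of score space, discards most generations after a few calls, and compares the models inside those regions. Our lower bound shows that no other use of adaptivity does better.

## 2 Related Work

**Behavioral shift auditing.** Richter et al. (2025) add a tolerance to the deep anytime-valid test of Pandeva et al. (2024). Their consistency result assumes a condition on the learning algorithm and gives no rate. Later work studies adaptive audits (Zhou et al., 2026) and the certification of failure rates with imperfect judges (Feng et al., 2026).

**Repeated noisy measurements.** Tian et al. (2017) and Vinayak et al. (2019) learn a population of coin biases from a fixed number of tosses per coin. Kania et al. (2025a) give minimax Wasserstein goodness-of-fit tests for that design in one dimension. Adaptive replication with early abandonment is used to estimate scalar functionals by Giles and Haji-Ali (2019), Lee and Valiant (2021), and Wang et al. (2022). See also the preprint *Replication Counts for Estimating a Distribution of Means* (arXiv:2612.50815). It cites a manuscript, *A round hierarchy for testing populations of coins*, which we have not been able to consult. We claim nothing new for $d=1$.

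**Distribution testing.** Do Ba et al. (2011) reduce noiseless Wasserstein testing to finite alphabets at many scales and obtain the exponent $2d/3$. Canonne et al. (2022) determine the price of tolerance on finite alphabets, and Kania et al. (2025b) treat Gaussian and density models. Our first condition, on $n$ alone, reflects this noiseless theory. The new content is the condition on $n^2N$ and the sufficiency of the two together.

We borrow three further ideas. The first is the splitting of a transport cost into local problems at a bounded number of scales (Indyk, 2007). The second is Levin's strategy for dividing work among subproblems (see Goldreich, 2017). The third is the masking of light symbols by heavy ones in lower bounds (Batu et al., 2013; Valiant, 2011; Diakonikolas and Kane, 2016).

## 3 Preliminaries

Fix $d\ge2$. Constants, including those in $\lesssim$, may depend on $d$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(e/\Delta)$. On $\mathbb R^d$, $|\cdot|$ is the maximum norm.

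**Judges.** A *generation* is a model's response to a fresh random prompt. It has a hidden score $\theta\in[0,1]^d$. Scores are independent, with law $P$ for the baseline model and $Q$ for the current one. We assume nothing about $P$ and $Q$.

**Assumption 1.** A judge call on a stored generation returns a verdict in $[0,1]^d$ with mean $\theta$. Given the generations, all calls are independent.

An auditor sees only verdicts. It may randomize, and may base each decision to draw a generation or call the judge on everything seen so far. It has *budget* $(n,N)$ if, for all $P,Q$ and all judges, it uses at most $n$ generations and $N$ calls in expectation. Generations that are never judged need not be drawn, so we take $1\le n\le N$.

**Definition 1 (Neural net distance).** For a class $\Phi$ of networks, let $\mathcal D_\Phi(P,Q)=\sup_{\phi\in\Phi}(\mathbb E_P\phi-\mathbb E_Q\phi)$. We write $\mathcal D$ when $\Phi$ consists of all 1-Lipschitz ReLU networks.

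Every 1-Lipschitz $f$ on the cube is a uniform limit of finite minima of cones $f(y)+|\cdot-y|$, and these minima are 1-Lipschitz ReLU networks. Hence $\mathcal D$ is the Wasserstein-1 distance.

**The plug-in test.** The empirical law of $H$ samples has expected $\mathcal D$-error $O(H^{-1/d}\log(2H))$ (Fournier and Guillin, 2015). Averaging $O(\Delta^{-2})$ verdicts on each of $\tilde O(\Delta^{-d})$ generations therefore estimates $P$ and $Q$ with expected error below $\Delta/16$. By Markov's inequality, $\tilde O(\Delta^{-(d+2)})$ calls then distinguish $\mathcal D_\Phi\le\epsilon$ from $\mathcal D_\Phi\ge\epsilon+\Delta$ with error at most $1/4$, for any 1-Lipschitz class $\Phi$.

**Testing by betting.** Suppose a wealth process with $W_0=1$ is a nonnegative supermartingale under the null. By Ville's inequality, it ever reaches $1/\alpha$ with probability at most $\alpha$ (Ramdas et al., 2023).

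**Finite alphabets.** We use the following result.

**Fact 1 (Canonne et al., 2022).** There are absolute constants $c_0,\tau_0\in(0,1)$ with the following properties. Let $0\le\tau_1\le c_0\tau_2$ and $0<\tau_2\le1$. Consider deciding, with error at most $1/5$, whether two distributions on $k$ symbols have total variation distance at most $\tau_1$ or at least $\tau_2$.

(a) $O(k^{2/3}\tau_2^{-4/3}+k^{1/2}\tau_2^{-2}+k\tau_1\tau_2^{-2}+k\tau_1^2\tau_2^{-4})$ samples from each suffice.

(b) For $\tau_2=\tau_0$, $\Omega(k\tau_1/\log k)$ samples are necessary, even if one distribution is known to be uniform.

## 4 Detecting Behavior Changes through a Noisy Judge

### 4.1 Auditing Test

We test
$$\mathbf H_0:\ \mathcal D(P,Q)\le\epsilon\qquad\text{vs.}\qquad\mathbf H_1:\ \mathcal D(P,Q)>\epsilon .$$
An *$(\epsilon,\Delta)$-audit* rejects with probability at most $1/4$ under $\mathbf H_0$, and with probability at least $3/4$ when $\mathcal D(P,Q)\ge\Delta$. For a sufficiently large constant $C_d$, put
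$$g(\Delta)=\begin{cases}C_d,&d\ge3,\\ C_2\log(e/\Delta),&d=2,\end{cases}\qquad n_0(\epsilon,\Delta)=\Delta^{-2}+\Delta^{-2d/3}+\epsilon\Delta^{-(d+1)}.$$

**Theorem 1 (Feasible budgets).** Let $0<\Delta\le1/2$, $\ 0\le\epsilon\le\Delta/g(\Delta)$ and $1\le n\le N$.

(i) If $n\ge n_0$ and $n^2N\ge\Delta^{-2(d+1)}$, then Algorithm 1 below is an $(\epsilon,\Delta)$-audit with budget $(\tilde O(n),\tilde O(N))$.

(ii) If any $(\epsilon,\Delta)$-audit has budget $(n,N)$, then $n=\tilde\Omega(n_0)$ and $n^2N=\tilde\Omega(\Delta^{-2(d+1)})$. This holds even if the judge is known to return independent Bernoulli coordinates. The bound on $n$ also holds for a noiseless judge.

To obtain a sequential test, we bet on the outcomes of these audits. Divide the initial wealth among accounts $\nu=1,2,\dots$, giving $2^{-\nu}$ to account $\nu$. Let $\Delta_\nu=2^{-\nu}$. In epoch $\nu$, the *base test* is Algorithm 1 for $(\epsilon,\Delta_\nu)$ if $\epsilon\le\Delta_\nu/g(\Delta_\nu)$. Otherwise it is the plug-in test with gap $\Delta_\nu$.

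Run the base test $\lceil C(\nu+\log(1/\alpha))\rceil$ times on fresh data, for a large constant $C$. After each run, multiply account $\nu$ by the *betting score*
$$S=\begin{cases}3,&\text{if the run rejects},\\ 1/3,&\text{otherwise.}\end{cases}$$
Let $W_t$ be the sum of all accounts after $t$ runs, and let $\gamma=\inf\{t:W_t\ge1/\alpha\}$.

The user selects a point on the trade-off through an exponent $a\in[2d/3,\,2(d+1)/3]$. Algorithm 1 is then run with
$$n(\Delta)=n_0(\epsilon,\Delta)+\Delta^{-a},\qquad N(\Delta)=n(\Delta)+\Delta^{-2(d+1)}/n(\Delta)^2 .$$

**Theorem 2 (Sequential level-$\alpha$ test of power one).** For every $\epsilon\ge0$ and $\alpha\in(0,1)$,
$$\mathbb P_{\mathbf H_0}(\gamma<\infty)\le\alpha\qquad\text{and}\qquad\mathbb P_{\mathbf H_1}(\gamma<\infty)=1 .$$
Suppose the unknown distance $\Delta=\mathcal D(P,Q)$ is positive and at least $2g(\Delta/2)\epsilon$. Then the test uses $\tilde O(n(\Delta))\log(e/\alpha)$ generations and $\tilde O(N(\Delta))\log(e/\alpha)$ calls in expectation.

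The proofs are in Appendix A.

### 4.2 Algorithm

Set $J=\lceil\log_2(16/\Delta)\rceil$, $\ \eta=\Delta^{d+1}/g(\Delta)$ and $G_\ell=2^{-\ell}\mathbb Z^d\cap[0,1]^d$.

**Readings.** A generation is read at levels $\ell=1,\dots,J$ in turn. At level $\ell$, each coordinate receives its own $m_\ell=\lceil4^\ell\log(2dJ/\eta)\rceil$ fresh calls. For each call, toss a coin whose bias is that coordinate of the verdict. Round the average $x$ of the tosses to $2^{-\ell}\lfloor2^\ell x+U\rfloor$, with $U$ independent and uniform on $[0,1)$. This gives a point $\tilde Y_\ell\in G_\ell$.

Put $Y_0=0$. Let $Y_\ell\in G_\ell$ be $\tilde Y_\ell$ clipped coordinatewise to within $6\cdot2^{-\ell}$ of $Y_{\ell-1}$. The law of the readings depends on the generation only through $\theta$, and we always have
$$|Y_j-Y_\ell|\le6\cdot2^{-\ell}\qquad(\ell\le j).\tag{1}$$

**Windows.** A *layout* consists of levels $0=j_0<\dots<j_r=J$ and integers $0\le i_b\le j_{b-1}$. Within *block* $b\in\{1,\dots,r\}$, write $(i,j',j)=(i_b,j_{b-1},j_b)$. Choose a model by a fair sign $\sigma$, with $+1$ for the baseline. Draw a generation from it and form the *record* $X=(Y_i,Y_{j'},Y_j)$.

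A *window* is a point $z\in G_i$ with $\mu_z=\mathbb P(Y_i=z)>0$. A *hit* in $z$ is a sample of $(\sigma,X)$ conditioned on $Y_i=z$. We obtain hits by rejection sampling. A trial is abandoned as soon as $|Y_\ell-z|>6\cdot2^{-\ell}$ for some $\ell<i$, or when $Y_i\ne z$. By (1), early abandonment never loses a hit.

Let $\mathcal G_b$ be the class of functions on possible records that are bounded by $6\cdot2^{-j'}$ and are 1-Lipschitz in their last argument. The *local shift* in $z$ is
$$v_z=\sup_{\phi\in\mathcal G_b}\mathbb E[\sigma\phi(X)\mid Y_i=z]\ \in[0,\,6\cdot2^{-j'}].$$

> **Algorithm 1.**
> 1. Set $\delta=\Delta/(132r)$ and $\kappa=3432\,d\,r(\epsilon+\eta)/\Delta$.
> 2. For each block, and each integer $t\ge0$ with $s:=2^t\delta\le6\cdot2^{-j'}$, repeat the following $2^t$ times independently.
>    - Draw $z\sim\mu$ by reading one new generation.
>    - From fresh hits in $z$, test $v_z\le\kappa s$ against $v_z\ge s$ with error at most $\delta/(12r)$. Raise a flag if this local test rejects.
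> 3. Reject if at least $8r$ flags were raised.

The *fine layout* has $r=J$ and $j_b=b$. Its $i_b$ is the largest $i\le b-1$ with $2^{id}\le\min\{n^3\Delta^{2d},4^b\}$. We use it whenever the resulting $\kappa$ is at most $c_0/24$. For $d=2$ this always holds, by the choice of $g$.

Otherwise $d\ge3$, and we use the *coarse layout*: $r=3$, $\ j_b=\lceil bJ/3\rceil$ and $i_b=j_{b-1}$. Here $\kappa\le1/2$, because $\epsilon+\eta\le2\Delta/C_d$. The local tests for both layouts are given in Appendix A.2.

## 5 The Cost of an Audit

Setting $n=N$ in Theorem 1 shows that the least possible number of judge calls is
$$\tilde\Theta\big(\Delta^{-2(d+1)/3}+\epsilon\Delta^{-(d+1)}\big).\tag{2}$$
With a noiseless judge it is $\tilde\Theta(n_0)$. The usual design does much worse than (2).

**Proposition 1 (Equal replication).** In the setting of Theorem 1, an audit that judges every generation the same fixed number of times needs $\tilde\Omega(\Delta^{-2}n_0)$ calls.

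### 5.1 Exact Test, $\epsilon=0$

The table lists the exponent of $1/\Delta$ in the number of calls.

| Judge and design | $d=2$ | $d=3$ | general $d\ge3$ |
|---|---|---|---|
| Noiseless | $2$ | $2$ | $2d/3$ |
| Noisy, equal replication (lower bound) | $4$ | $4$ | $2d/3+2$ |
| Noisy, optimal | $2$ | $8/3$ | $2(d+1)/3$ |

Noise thus costs exactly one dimension, and its price first becomes polynomial at three behaviors. For $d=3$, the developer of Section 1 can work with about $\Delta^{-8/3}$ generations and as many calls. The regulator can reduce the generations to about $\Delta^{-2}$, but must then make about $\Delta^{-4}$ calls.

### 5.2 Tolerance Test, $\epsilon>0$

The tolerance term in (2) is the same as for a noiseless judge. Once $\epsilon\ge\Delta^{(d+1)/3}$, it dominates and the noise costs only logarithmic factors.

Now suppose a class of networks satisfies $\mathcal D/A\le\mathcal D_\Phi\le\mathcal D$ for a constant $A$. An $(A\epsilon,\Delta)$-audit for $\mathcal D$ is an $(\epsilon,\Delta)$-audit for $\mathcal D_\Phi$, which in turn is an $(\epsilon,A\Delta)$-audit for $\mathcal D$. So Theorem 1 holds for $\mathcal D_\Phi$ with margin $Ag$ in place of $g$. At this level of generality, some margin is unavoidable.

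**Proposition 2 (A margin is needed).** Fix $A>1$. For every sufficiently small $\Delta$ there is a class $\Phi$ of 1-Lipschitz ReLU networks, with $\mathcal D/A\le\mathcal D_\Phi\le\mathcal D$, for which every $(\Delta/A,\Delta)$-audit needs $\tilde\Omega(\Delta^{-(d+2)})$ calls.

This matches the plug-in test. For this class and $d\ge3$, a constant-factor change in the tolerance moves the exponent from $d$ to $d+2$.

## 6 Discussion

We have determined, up to logarithmic factors, which budgets of generations and judge calls permit an audit of several behaviors. The resulting sequential test needs no assumption on the score distributions or on a learning algorithm.

The results have limitations. Our constants grow exponentially with $d$, we have not optimized the logarithms, and we report no experiments. If the judge is biased, the guarantees concern its mean verdict rather than the true score. Finally, Proposition 2 does not decide whether the margin $g$ is needed for $\mathcal D$ itself. For shifts within that margin of the tolerance, our test is consistent, but the optimal cost remains open.

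## A Deferred Derivations and Proofs

### A.1 Correctness of Algorithm 1

Write $\mathcal D=\mathcal D(P,Q)$, and let $a_b=\sum_z\mu_zv_z$ be the mean local shift in block $b$.

**Lemma 1 (Local shifts control the distance).** For every layout, $a_b\le13d(\mathcal D+\eta)$ for each $b$. If $\mathcal D\ge\Delta$, then $\sum_ba_b\ge\Delta/4$.

*Proof.* The constraints defining $\mathcal G_b$ do not link different windows. Hence
$$a_b=\tfrac12\sup_{\phi\in\mathcal G_b}\big(\mathbb E_P\phi(X)-\mathbb E_Q\phi(X)\big).$$
By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ we have $|\tilde Y_\ell-\theta|\le2\cdot2^{-\ell}$ for all $\ell\le J$. On this event no clipping occurs.

Couple $\theta\sim P$ and $\theta'\sim Q$ optimally. Generate the coins and roundings for both from the same uniform variables. Each coordinate of $\tilde Y_\ell$ is then monotone in the corresponding coordinate of $\theta$, and unbiased for it. So $\mathbb E|\tilde Y_\ell-\tilde Y'_\ell|\le d\mathcal D$, and therefore $\mathbb E|Y_\ell-Y'_\ell|\le d\mathcal D+2\eta$.

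Distinct points of $G_i$, or of $G_{j'}$, are at least $2^{-j'}$ apart. Every $\phi\in\mathcal G_b$ thus satisfies
$$|\phi(X)-\phi(X')|\le|Y_j-Y_j'|+12|Y_{j'}-Y'_{j'}|+12|Y_i-Y_i'| .$$
Taking expectations gives $a_b\le\frac{25}2(d\mathcal D+2\eta)$, which implies the first claim.

Next let $f$ be 1-Lipschitz. By (1), the function $f(Y_{j_b})-f(Y_{j_{b-1}})$ belongs to $\mathcal G_b$. These functions sum to $f(Y_J)-f(0)$, and $\mathbb E|Y_J-\theta|\le2\cdot2^{-J}+\eta$. Hence
$$\mathcal D\le2\sum_ba_b+4\cdot2^{-J}+2\eta\le2\sum_ba_b+\Delta/2 .\qquad\square$$

The number $F$ of flags is a sum of independent Bernoulli variables. For $0\le v\le6\cdot2^{-j'}$,
$$\sum_{t:\,2^t\delta\le v}2^t\ge\frac v\delta-1,\qquad\sum_{t:\,\kappa2^t\delta<v}2^t\le\frac{2v}{\kappa\delta}.$$
There are at most $12r/\delta$ local tests, each with error at most $\delta/(12r)\le1/2$. Averaging over windows gives
$$\frac12\Big(\frac{\sum_ba_b}\delta-r\Big)\le\mathbb EF\le\frac{2\sum_ba_b}{\kappa\delta}+1 .$$

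Under $\mathbf H_0$, Lemma 1 and the choice of $\kappa$ give $\mathbb EF\le r+1\le2r$. By Markov's inequality, $\mathbb P(F\ge8r)\le1/4$.

If $\mathcal D\ge\Delta$, then $\mathbb EF\ge16r$. Since $\operatorname{Var}F\le\mathbb EF$, Chebyshev's inequality gives $\mathbb P(F<8r)\le4/\mathbb EF\le1/4$.

### A.2 Cost of Algorithm 1

**Lemma 2 (Cost of a hit).** Averaged over $z\sim\mu$, one hit takes $O(2^{id})$ generations and $\tilde O(2^{id}+4^j)$ calls in expectation.

*Proof.* A hit in $z$ takes $1/\mu_z$ trials in expectation. The average of this over $z\sim\mu$ is at most $|G_i|$.

Let $\Gamma_z$ be the expected number of calls in one trial for $z$. By Wald's identity a hit costs $\Gamma_z/\mu_z$, whose average is $\sum_z\Gamma_z$. To bound this sum, fix a full sequence of readings. A level $\ell\le i$ is paid for only by windows within $12\cdot2^{-\ell}$ of $Y_{\ell-1}$, and there are $O(2^{(i-\ell)d})$ of these. A level $\ell>i$ is paid for by one window only. Since $d\ge2$,
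$$\sum_z\Gamma_z\lesssim\sum_{\ell\le i}m_\ell2^{(i-\ell)d}+\sum_{i<\ell\le j}m_\ell=\tilde O(2^{id}+4^j).\qquad\square$$

Drawing $z$ itself fits within the same bounds. The local tests below use a deterministic number $H(s)$ of hits and have error at most $1/5$. A majority vote reduces the error to $\delta/(12r)$ at a logarithmic cost.

Within a block, put $h=2^{-j}$ and $k=2^{(j-i)d}$. Then $\Delta/32\le h\le1$.

**Fine layout.** Here $j=j'+1$. By (1), a hit takes $O(k)$ possible values. Let $\tau_z$ be the total variation distance between the laws of $(\sigma,X)$ and $(-\sigma,X)$ given $Y_i=z$. Hits provide samples from both laws, and
$$\tau_z=\sup_{|\psi|\le1}\mathbb E[\sigma\psi(X)\mid Y_i=z].$$
The class $\mathcal G_b$ contains every function bounded by $h/2$, and its members are bounded by $12h$. So $h\tau_z/2\le v_z\le12h\tau_z$.

We may therefore apply Fact 1(a) with $\tau_2=s/(12h)\le1$ and $\tau_1=24\kappa\tau_2$. As $\kappa\le1$ and $h/s\ge1/12$, this gives
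$$H(s)\lesssim k^{2/3}(h/s)^{4/3}+k^{1/2}(h/s)^2+\kappa k(h/s)^2 .$$
Each term decays faster than $1/s$. Hence $\sum_t2^tH(2^t\delta)$ is at most a constant times the right side at $s=\delta$.

Put $K=n^3\Delta^{2d}\ge1$ and $K_h=2^{id}$. Then $K_h\le\min\{K,h^{-2}\}\lesssim K_h$ and $k=h^{-d}/K_h$. Let $H_b$ be the total number of hits in the block. By Lemma 2, the block uses $O(K_hH_b)$ generations, where
$$K_hH_b=\tilde O\Big(K_h^{1/3}h^{(4-2d)/3}\Delta^{-4/3}+K_h^{1/2}h^{2-d/2}\Delta^{-2}+(\epsilon+\eta)h^{2-d}\Delta^{-3}\Big).$$
Each of the three terms is $O(n)$:

- The first is $\lesssim K^{1/3}\Delta^{-2d/3}=n$.
- For $d=2$, the second is at most $\Delta^{-2}\le n$. For $d\ge3$, use $K_h^{1/2}\le K^{1/3}h^{-1/3}$. The term is then at most $K^{1/3}h^{5/3-d/2}\Delta^{-2}\lesssim K^{1/3}\max\{\Delta^{-2},\Delta^{-1/3-d/2}\}\le n$.
- The third is $\lesssim(\epsilon+\eta)\Delta^{-(d+1)}\le n+1$.

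By Lemma 2 again, the block uses $\tilde O(h^{-2}H_b)$ calls, and
$$h^{-2}H_b=\frac{h^{-2}}{K_h}\,\tilde O(n)=\tilde O\Big(n+\frac{n\Delta^{-2}}K\Big)=\tilde O\Big(n+\frac{\Delta^{-2(d+1)}}{n^2}\Big)=\tilde O(N).$$
Summing over the $J$ blocks gives the claimed budget.

**Coarse layout.** Here $d\ge3$ and $i=j'$. In window $z$ the record is determined by $y=Y_j$, and $|y-z|\le6\cdot2^{-i}$. Estimate $v_z$ by its empirical version $\hat v_z$ from $H$ hits.

Extend $\phi\in\mathcal G_b$, as a function of $y$, to a 1-Lipschitz function on the cube with the same bound. Let $\lfloor y\rfloor_\ell$ denote rounding down to $G_\ell$. Then
$$\phi(y)=\phi(\lfloor y\rfloor_i)+\sum_{\ell=i+1}^j\big[\phi(\lfloor y\rfloor_\ell)-\phi(\lfloor y\rfloor_{\ell-1})\big].$$
The term at level $\ell$ is bounded by $6\cdot2^{-\ell}$. It depends only on $\lfloor y\rfloor_\ell$, which takes $O(2^{(\ell-i)d})$ values. An empirical law on $u$ symbols has expected $\ell_1$ error at most $\sqrt{u/H}$. Therefore
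$$\mathbb E|\hat v_z-v_z|\lesssim\sum_{\ell=i}^j2^{-\ell}\sqrt{2^{(\ell-i)d}/H}\lesssim h\sqrt{k/H}.$$
With $H(s)=O(k(h/s)^2)$, the error is below $s/4$ with probability at least $4/5$. Since $s\le6\cdot2^{-i}$, we have $k(h/s)^2\ge1/36$, so rounding $H(s)$ up is harmless. As $\kappa\le1/2$, comparing $\hat v_z$ with $3s/4$ is a valid local test.

The block thus uses $\tilde O(kh^2/\Delta^2)$ hits, and $k\lesssim\Delta^{-d/3}$. By Lemma 2, its generations and calls both number
$$\tilde O\big(kh^2\Delta^{-2}(2^{id}+h^{-2})\big)=\tilde O\big(\Delta^{-2}(h^{2-d}+k)\big)=\tilde O(\Delta^{-d}).$$
This layout is used only if $\epsilon+\eta\gtrsim\Delta/J$. In that case $N\ge n\gtrsim\Delta^{-d}/J$. This proves Theorem 1(i). $\square$

### A.3 The Sequential Test

*Proof of Theorem 2.* Under $\mathbf H_0$, each run rejects with conditional probability at most $1/4$. So its betting score has conditional mean at most $\frac34+\frac14=1$. Hence $W_t$ is a nonnegative supermartingale, and Ville's inequality gives level $\alpha$.

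Call an epoch *powerful* if its base test rejects with probability at least $3/4$. In such an epoch $\mathbb ES^{-1/2}\le\sqrt3/2$. By Markov's inequality, account $\nu$ is below $1/\alpha$ after $R$ runs with probability at most
$$(2^\nu/\alpha)^{1/2}(\sqrt3/2)^R .$$
For our number of runs this is at most $2^{-(d+3)\nu}$. Under $\mathbf H_1$ all sufficiently late epochs are powerful, so $\gamma<\infty$ almost surely.

For the cost, let $\nu_*$ be the first epoch with $\Delta_{\nu_*}\le\Delta$. Then $\Delta_{\nu_*}\ge\Delta/2$, so all epochs up to $\nu_*$ use Algorithm 1, and epoch $\nu_*$ is powerful. Every later epoch is powerful too, since $\epsilon+\Delta_\nu\le\Delta$ for $\nu>\nu_*$.

The functions $n(\cdot)$ and $N(\cdot)$ are nonincreasing. For $N$, this uses that $\Delta^{d+1}n(\Delta)$ is nondecreasing. Both change by a bounded factor when their argument is halved. So the first $\nu_*$ epochs fit within the claimed budget.

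An epoch $\nu>\nu_*$ is reached with probability at most $2^{-(d+3)(\nu-1)}$. It uses fresh data, and its expected cost is $O(\nu^{O(1)}2^{(d+2)\nu}\log(e/\alpha))$. These epochs contribute $O(\log(e/\alpha))$ in total. $\square$

### A.4 Lower Bounds

We may assume that $\Delta$ is small. Unless stated otherwise, the judge returns independent Bernoulli coordinates.

**Hiding a bit in a cell.** Let $h\le1/16$, and let $q\ge1$ be an integer. Take points $x_1,\dots,x_k$ on a grid of spacing $2h$ in $[1/4,3/4]^d$, with $k\asymp h^{-d}$. We call the index $c$ of a point its *cell*.

Let $e_1$ be the first coordinate vector and let $Z\sim\mathrm{Bin}(q,1/2)$. Define $\Lambda_c^+$ and $\Lambda_c^-$ as the laws of $x_c+(h/q)Ze_1$ given that $Z$ is even or odd, respectively. A distribution $\pi$ on pairs $(c,\xi)$ of a cell and a bit $\xi\in\{\pm1\}$ defines the score law $P_\pi=\sum\pi(c,\xi)\Lambda_c^\xi$.

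**Lemma 3.** (a) If $\pi$ and $\pi'$ have the same cell marginal, then $\mathcal D(P_\pi,P_{\pi'})=(h/q)\,\mathrm{TV}(\pi,\pi')$.

(b) Let $m\le m_*:=1/(20h^2)$. The laws of $m$ verdicts on one generation under $\Lambda_c^+$ and under $\Lambda_c^-$ differ by at most $11\cdot2^{-q}$ in total variation.

*Proof.* (a) The supports of distinct $\Lambda_c^\xi$ are at least $h/q$ apart, which gives the lower bound. Flipping the first of the $q$ coins that make up $Z$ transports $\Lambda_c^+$ to $\Lambda_c^-$ at cost $h/q$. Applying this to the excess mass in each cell gives the upper bound.

(b) Only the first coordinate matters. Fix an event for its $m$ verdicts, and let $p(u)$ be the probability of the event when that coordinate of $\theta$ equals $u$. Then $p$ is a polynomial, and $|p(\zeta)|\le(|\zeta|+|1-\zeta|)^m$ for complex $\zeta$. If $\zeta=u+\mathrm iw$ with $u\in[1/8,7/8]$, then
$$|\zeta|+|1-\zeta|\le1+\frac{w^2}{2u(1-u)}\le1+5w^2 .$$
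So $|p|\le e^{20mh^2}\le e$ on the disc of radius $2h$ about the first coordinate of $x_c$.

By Cauchy's estimates, the Taylor polynomial of degree $q-1$ approximates $p$ to within $2e\,2^{-q}$ on the supports. This polynomial has the same mean under both laws, since $\sum_u(-1)^u\binom quu^t=0$ for $0\le t<q$. The two probabilities therefore differ by at most $4e\,2^{-q}$. $\square$

An *inspector* is a test that sees the cell of every generation it draws. It sees a generation's bit only if it chooses to *inspect* that generation.

**Lemma 4 (Reduction to inspectors).** Let $q=\lceil(d+2)\log_2(1/\Delta)\rceil+18$ and $n\le\Delta^{-(d+2)}$. Every auditor with budget $(n,N)$ can be simulated by an inspector that uses at most $100n$ generations and at most
$$I=\min\{100n,\ 2000h^2N\}$$
inspections. For every pair $(P_\pi,P_{\pi'})$, their rejection probabilities differ by at most $0.03$.

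*Proof.* Stop the auditor before it exceeds $100n$ generations or $100N$ calls. By Markov's inequality, this changes its rejection probability by at most $0.02$.

For a generation in cell $c$, simulate the first $\lfloor m_*\rfloor$ verdicts as if its bit were $+1$. If the auditor asks for more, inspect the bit $\xi$. Then draw $\theta$ from $\Lambda_c^\xi$ conditioned on the verdicts so far, and continue with this $\theta$. Each inspection accounts for more than $m_*$ calls, which gives the bound $I$.

Given $(c,\xi)$, the simulated and true verdict sequences have the same conditional law after their first $\lfloor m_*\rfloor$ entries. By Lemma 3(b), they can be coupled to agree except with probability $11\cdot2^{-q}$. A union bound over at most $100n$ generations from each model gives a total error of $2200n2^{-q}\le0.01$. $\square$

*Proof of Theorem 1(ii).* We first show that
$$n^2\min\{n,\ h^2N\}\gtrsim k^2,\qquad\text{where }h=10q\Delta\tag{3}$$
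and $q$ is as in Lemma 4. Since $k\asymp h^{-d}$, this yields both $n=\tilde\Omega(\Delta^{-2d/3})$ and $n^2N=\tilde\Omega(\Delta^{-2(d+1)})$.

Put $\lambda=1000n/k$. If $\lambda>1/4$, then $N\ge n\gtrsim k\gtrsim h^{-2}$, and (3) follows. So assume $\lambda\le1/4$. Then $n\le\Delta^{-(d+2)}$, and Lemma 4 applies.

*Step 1: two random instances.* Independently make each cell *heavy* with probability $\lambda$, and *light* otherwise. Give it weight $w_c=1$ if heavy and $w_c=\lambda$ if light. Both models choose cells with probabilities proportional to $w_c$.

In the null instance, the bit of every generation is an independent fair sign, so $P=Q$. In the alternative instance, each light cell receives a fair sign $\omega_c$, and all generations of the current model in that cell have bit $\omega_c$. All other bits remain independent fair signs.

By Chebyshev's inequality, there are at most $2\lambda k$ heavy cells except with probability $1/(\lambda k)\le0.001$. In that case the light cells carry at least $1/5$ of the mass. Lemma 3(a) then gives $\mathcal D(P,Q)\ge h/(10q)=\Delta$ in the alternative instance.

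*Step 2: revealing the cells.* For each model, reveal in advance the cells of its first $\mathrm{Poi}(\sum_cw_c)$ generations. Since $\sum_cw_c\ge\lambda k=1000n$, both pools contain at least $100n$ generations except with probability $0.008$. Let the inspector accept if a pool runs out. After all these losses, its rejection probabilities in the two instances still differ by at least $1/4$.

The revealed data have the same law in both instances. Let $t_c$ be the number of times cell $c$ occurs in the two pools. The likelihood of the weights is proportional to $\prod_cw_c^{t_c}e^{-2w_c}$. So the cell types remain independent given these data, and the odds that $c$ is light are
$$\frac{(1-\lambda)\lambda^{t_c}e^{-2\lambda}}{\lambda e^{-2}}\le e^2\lambda^{t_c-1}.$$

*Step 3: information per inspection.* In the null instance, every newly inspected bit is fair given the past.

In the alternative instance, the likelihood of any history factorizes over cells, even when inspections are chosen adaptively. A new bit of the baseline model is fair. By symmetry, so is the first inspected bit of the current model in any cell.

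Now suppose that $u\ge1$ bits of the current model have been seen in cell $c$, and another is inspected. Then $t_c\ge u+1$. The $u$ bits multiply the odds that $c$ is light by at most $2^{u-1}$. These odds are therefore at most
$$2^{u-1}e^2\lambda^u\le e^2\lambda .$$
Hence the conditional mean of the new bit is at most $e^2\lambda$ in absolute value.

A sign with mean $\rho$ has Kullback–Leibler divergence at most $\rho^2$ from a fair sign. By the chain rule, the divergence between the two laws of the inspector's transcript is at most $e^4\lambda^2I$. Pinsker's inequality now gives $e^4\lambda^2I\ge1/8$, which is (3).

A noiseless judge can be simulated exactly by inspecting every generation. The same argument with $I=100n$ then gives $n\gtrsim k^{2/3}$.

*Step 4: the other terms of $n_0$.* Both arguments below reveal $\theta$ to the auditor.

First, let $P$ be uniform on two opposite corners of the cube. Let $Q$ either equal $P$ or move mass $\Delta$ from one corner to the other. Each generation contributes divergence $O(\Delta^2)$, so $n\gtrsim\Delta^{-2}$.

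Second, take $q=1$ and $h=\Delta/\tau_0$. Let $p$ be an unknown law on the $k$ cells, and let $p_0$ be uniform. Define
$$\pi(c,+)=\pi'(c,-)=p(c)/2,\qquad\pi(c,-)=\pi'(c,+)=p_0(c)/2 .$$
By Lemma 3(a), $\mathcal D(P_\pi,P_{\pi'})=h\,\mathrm{TV}(p,p_0)$. One sample from $p$ suffices to simulate a generation of either model. After truncation and a constant number of repetitions, the audit distinguishes $\mathrm{TV}(p,p_0)\le\tau_0\epsilon/\Delta$ from $\mathrm{TV}(p,p_0)\ge\tau_0$ with $O(n)$ samples. Fact 1(b) gives $n=\tilde\Omega(\epsilon\Delta^{-(d+1)})$. $\square$

For the last two proofs, take $q$ as in Lemma 4 and $h=q\Delta$. We may assume $n\le\Delta^{-(d+2)}$, since otherwise $N\ge n$ already gives both claims.

*Proof of Proposition 1.* Suppose each generation is judged $m$ times. If $m\le m_*$, the inspector of Lemma 4 never inspects. It then cannot distinguish $(P,Q)=(\Lambda_1^+,\Lambda_1^+)$ from $(\Lambda_1^+,\Lambda_1^-)$, although the second pair is at distance $\Delta$. So $m>m_*=\tilde\Omega(\Delta^{-2})$. By Theorem 1(ii), the audit also draws $\tilde\Omega(n_0)$ generations in expectation on some input. $\square$

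*Proof of Proposition 2.* By the Gilbert–Varshamov bound, there is $c_A>0$ such that, for large $k$, some binary linear code of length $k$ has minimum distance above $c_Ak$ and codimension at most $k/(4A^2)$. Let $\mathcal C\subset\{\pm1\}^k$ be its dual. Then $|\mathcal C|\le2^{k/(4A^2)}$, and any $\lfloor c_Ak\rfloor$ coordinates of a uniform element of $\mathcal C$ are independent fair signs.

For $w\in\mathcal C$, let $f_w$ equal $\xi w_c\Delta/2$ on the support of $\Lambda_c^\xi$. This function is 1-Lipschitz on a finite set, so a minimum of cones extends it to a 1-Lipschitz ReLU network. Let $\Phi$ consist of all $(1/A)$-Lipschitz ReLU networks and all $tf_w$ with $|t|\le1$ and $w\in\mathcal C$. Then $\mathcal D/A\le\mathcal D_\Phi\le\mathcal D$.

Given $\omega\in\{\pm1\}^k$, let both models choose a uniform cell $c$. Let the bit be $\omega_c$ for the baseline and $-\omega_c$ for the current model. By Lemma 3(a),
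$$\mathcal D_\Phi(P,Q)=\Delta\max\Big\{\frac1A,\ \max_{w\in\mathcal C}\frac{|\langle w,\omega\rangle|}k\Big\}.$$
For $\omega$ uniform on $\mathcal C$, this equals $\Delta$. For $\omega$ uniform on $\{\pm1\}^k$, Hoeffding's inequality shows that it equals $\Delta/A$ except with probability $2|\mathcal C|e^{-k/(2A^2)}=o(1)$.

Each inspection reveals one coordinate of $\omega$. With at most $c_Ak$ inspections, the transcript therefore has the same law in both cases. By Lemma 4, $2000h^2N>c_Ak$, so $N=\tilde\Omega(\Delta^{-(d+2)})$. $\square$

## References

- Batu, Fortnow, Rubinfeld, Smith and White (2013). Testing closeness of discrete distributions. *J. ACM*.
- Canonne, Jain, Kamath and Li (2022). The price of tolerance in distribution testing. *COLT*.
- Diakonikolas and Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Do Ba, Nguyen, Nguyen and Rubinfeld (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.*
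- Feng, Shen, Balashankar, Gerner-Beuerle and Rodrigues (2026). Noisy but valid: robust statistical evaluation of LLMs with imperfect judges. arXiv:2601.20913.
- Fournier and Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*.
- Giles and Haji-Ali (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.*
- Goldreich (2017). *Introduction to Property Testing*. Cambridge University Press.
- Indyk (2007). A near linear time constant factor approximation for Euclidean bichromatic matching (cost). *SODA*.
- Kania, Wasserman and Balakrishnan (2025a). Testing random effects for binomial data. arXiv:2504.13977.
- Kania, Manole, Wasserman and Balakrishnan (2025b). Testing imprecise hypotheses. arXiv:2510.20717.
- Lee and P. Valiant (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
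- Pandeva, Forré, Ramdas and Shekhar (2024). Deep anytime-valid hypothesis testing. *AISTATS*.
- Ramdas, Grünwald, Vovk and Shafer (2023). Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*.
- Richter, He, Minervini and Kusner (2025). An auditing test to detect behavioral shift in language models. *ICLR*.
- Tian, Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS*.
- P. Valiant (2011). Testing symmetric properties of distributions. *SIAM J. Comput.*
- Vinayak, Kong, G. Valiant and Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wang, Baharav, Han, Jiao and Tse (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *NeurIPS*.
- Zhou, Vossler, Sivaraman, Mai and Feng (2026). Adaptive auditing of AI systems with anytime-valid guarantees. arXiv:2605.07002.
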